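\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{microtype}
\usepackage{hyperref}
\usepackage{fullpage}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\diam}{diam}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\algorithmicrequire}{\textbf{Initially:}}
\renewcommand{\algorithmicensure}{\textbf{In every round:}}

\title{Tight Bounds for Multidimensional Averaging\\ with Distance Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study asymptotic and approximate consensus on vectors in non-split dynamic networks when each agent can measure only the distances from its own value to the values it receives.
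F\"ugger and Nowak [DISC 2018] proved that their ApproachExtreme algorithm, which needs no other measurements, contracts by a factor of $\sqrt{31/32}$ per round.
We improve this to $\sqrt{7/8}$ and prove a matching lower bound for all deterministic averaging algorithms that see the values only through these distances, even with identifiers, unbounded memory, and unbounded auxiliary messages.
If the number of rounds may depend neither on the number of agents nor on the dimension, then exactly
$\big\lceil \log_{\sqrt{8/7}} \frac{\Delta}{\varepsilon}\big\rceil$
rounds are necessary and sufficient for such algorithms to reduce the diameter from~$\Delta$ to~$\varepsilon$.
For ApproachExtreme and its companion MidExtremes, we also construct slowly converging infinite executions of finite systems.
We conclude that their contraction rates, in the supremum over all system sizes and dimensions, are exactly $\sqrt{7/8}$ and $\sqrt{6/7}$.
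\end{abstract}

\section{Introduction}

In asymptotic consensus, each of~$n$ agents holds a value and updates it so that all values tend to one limit in the convex hull of the inputs.
In approximate consensus~\cite{DLPSW86}, the agents have to stop with values at most~$\varepsilon$ apart.
The values are often vectors, such as positions of robots, opinions on several topics, or parameters of a model.

Charron-Bost et al.~\cite{CBFN15} showed that the {\em non-split\/} communication graphs, in which any two agents hear from a common agent, are central to both problems in dynamic networks.
They arise in several classical fault models, and they can be simulated in every network model in which the problems are solvable.
For real values, the MidPoint algorithm halves the diameter in each non-split round~\cite{CBFN16}.
F\"ugger et al.~\cite{FNS18} proved that no algorithm has a smaller contraction rate if $n\geq3$.

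The first algorithms for values in~$\IR^d$ had contraction bounds that tend to~$1$ with~$d$ or with~$n$~\cite{MHVG15,CBFN16c}.
F\"ugger and Nowak~\cite{FN18} removed this dependence with two algorithms.
In MidExtremes, an agent moves to the midpoint of two received values of maximum distance.
In ApproachExtreme, it moves halfway to the received value farthest from its own.
They proved the bounds $\sqrt{7/8}$ and $\sqrt{31/32}$, respectively.
They also pointed out that ApproachExtreme suits agents that can sense how far others are from them, but not how far others are from each other.
We call averaging algorithms with this property {\em range-only}.
The class also contains all averaging algorithms whose weights are independent of the values, and opinion dynamics with distance-dependent weights such as those of Hegselmann and Krause~\cite{HK02}.

Recent work obtained better rates by using the full geometry of the received values.
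Melnyk~\cite{Mel26} introduced the BallMidpoint algorithm, which moves to the center of the smallest enclosing ball.
She also gave an example, in a Byzantine model, of one round in which MidExtremes contracts only by $\sqrt3/2$.
Aab, Melnyk, and Schmid~\cite{AMS26} proved that BallMidpoint has contraction rate at most $\sqrt{2d/(3d+1)}<\sqrt{2/3}$ in non-split networks.
They further proved lower bounds for deterministic algorithms that are memoryless, anonymous, and coordinate-free.
Their bound is $2/3$ for infinite executions of a finite system with $d\geq 8$.
As $d\to\infty$, it tends to $\sqrt{1/2}$ for any prescribed number of rounds, and to $\sqrt{2/3}$ for a single round.
These bounds do not cover algorithms with memory or identifiers, nor MidExtremes and ApproachExtreme, which have to break ties.
To our knowledge, the best lower bound over many rounds for the latter two, and for range-only algorithms in general, has remained~$1/2$.

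\subsection{Contribution}

We determine how far the two bounds of F\"ugger and Nowak can be improved, and we show that ApproachExtreme is optimal in its class.

A short argument lowers the upper bounds to $\sqrt{7/8}$ for ApproachExtreme and to $\sqrt{6/7}$ for MidExtremes (Theorem~\ref{thm:upper}).

Our main result is a matching lower bound for {\em every\/} deterministic range-only algorithm (Theorem~\ref{thm:lower}).
For each~$T$, if there are enough agents and dimensions, no such algorithm can guarantee to shrink the diameter in~$T$ rounds by a factor noticeably better than $(7/8)^{T/2}$.
The agents may have identifiers, remember all their measurements, and forward them to each other.
This gives the exact round complexity of range-only approximate consensus among bounds independent of~$n$ and~$d$ (Corollary~\ref{cor:rounds}).
It also shows that the faster rates of MidExtremes and BallMidpoint cannot be reached, uniformly in~$n$ and~$d$, by range-only algorithms.

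The number of agents in this lower bound grows with~$T$, and we show that it has to.
For ApproachExtreme and MidExtremes themselves, we remove this dependence.
We construct infinite executions with finitely many agents in finite dimension whose contraction rates are arbitrarily close to $\sqrt{7/8}$ and $\sqrt{6/7}$ (Theorem~\ref{thm:infinite}).
Table~\ref{tab:sum} collects the bounds.

\begin{table}[ht]
\centering
\small
{\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|c|c|c|c|c|}
\hline
& best range-only & ApproachExtreme & MidExtremes & BallMidpoint\\
\hline
upper bound in \cite{FN18} & $\sqrt{31/32}$ & $\sqrt{31/32}$ & $\sqrt{7/8}$ & --\\
\hline
upper bound & $\sqrt{7/8}$\,\textsuperscript{*} & $\sqrt{7/8}$\,\textsuperscript{*} & $\sqrt{6/7}$\,\textsuperscript{*} & $\sqrt{2/3}$\\
\hline
lower bound & $\sqrt{7/8}$\,\textsuperscript{*} & $\sqrt{7/8}$\,\textsuperscript{*} & $\sqrt{6/7}$\,\textsuperscript{*} & $2/3$\\
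\hline
range-only & yes & yes & no & no\\
\hline
\end{tabular}}
\caption{Worst-case rates over all $n$ and $d$ in non-split networks; starred bounds are proved here.
The first column refers to guarantees that hold uniformly in~$n$ and~$d$.
The others refer to contraction rates of infinite executions of finite systems.}
\label{tab:sum}
\end{table}

Our examples give each pair of agents a dedicated common in-neighbor placed between them.
The one-round example for BallMidpoint in~\cite{AMS26} does the same.
The new difficulties are to sustain such rounds against an unknown algorithm with memory, and to sustain them forever with finitely many agents.

\section{Model and Problem}

Values lie in a real inner product space~$V$.
For a tuple $y=(y_1,\dots,y_n)$ of values, let $\Delta(y)=\max_{i,j}\norm{y_i-y_j}$.
The definitions in this section follow~\cite{FN18}.

\subsection{Dynamic Network Model}

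The agents $1,\dots,n$ proceed in rounds $t=1,2,\dots$
In round~$t$, every agent broadcasts a message, and an adversary chooses a directed graph~$G_t$ with all self-loops.
Agent~$i$ {\em hears\/} agent~$j$, i.e., receives its message, if $(j,i)\in G_t$.
The graph is {\em non-split\/} if any two agents hear a common agent.
A {\em non-split execution\/} is one in which all graphs are non-split; the adversary has no other constraint.
We write $y_i(t)$ for the value of agent~$i$ after round~$t$ and $y_i(0)$ for its input.
In an {\em averaging\/} algorithm, $y_i(t)$ is a convex combination of the values $y_j(t-1)$ of the agents~$j$ that~$i$ hears in round~$t$.
All algorithms are deterministic.

\subsection{Problem Formulation}

{\em Asymptotic consensus\/} requires all sequences $y_i(t)$ to converge to a common point in the convex hull of the inputs.
In {\em approximate consensus}, the agents know a tolerance $\varepsilon>0$ and a bound $\Delta\geq\Delta(y(0))$.
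They have to decide on values in the convex hull of the inputs that are pairwise at most~$\varepsilon$ apart.
An agent of an averaging algorithm decides by never changing its value again.
Solving approximate consensus in~$T$ rounds thus requires $\Delta(y(T))\leq\varepsilon$, and this condition is also sufficient.

\subsection{Performance Metrics}

The {\em valency\/} $Y^*(t)$ of an execution after round~$t$ is the set of limits of all its non-split continuations~\cite{FNS18}.
The {\em contraction rate\/} of the execution is
\[
\limsup_{t\to\infty}\sqrt[t]{\diam\big(Y^*(t)\big)}\enspace.
\]
For an averaging algorithm that solves asymptotic consensus,
\begin{equation}\label{eq:valency}
\diam\big(Y^*(t)\big)=\Delta\big(y(t)\big)\enspace.
\end{equation}
Indeed, $Y^*(t)$ lies in the convex hull of the current values.
It also contains each $y_i(t)$, because the adversary can let~$i$ hear only itself, and be heard by everybody, from then on.

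\section{Algorithms}

We now define the algorithms and state our results.
The three theorems are proved in Section~\ref{sec:perf}.

\subsection{MidExtremes and ApproachExtreme}

In both algorithms of~\cite{FN18}, an agent selects two received values $a,b$ and moves to $(a+b)/2$.
MidExtremes maximizes $\norm{a-b}$ over all pairs.
ApproachExtreme takes for~$a$ the agent's own value and maximizes over~$b$.
Our results hold for every way of breaking ties.

\begin{thm}\label{thm:upper}
In every round $t\geq1$ of a non-split execution, with values from any inner product space,
ApproachExtreme satisfies $\Delta(y(t))\leq\sqrt{7/8}\,\Delta(y(t-1))$
and MidExtremes satisfies $\Delta(y(t))\leq\sqrt{6/7}\,\Delta(y(t-1))$.
\end{thm}

Neither constant can be improved, even on average over an infinite execution.

\begin{thm}\label{thm:infinite}
For every $\beta<\sqrt{7/8}$ there are finite $n$ and $d$ and an infinite non-split execution of ApproachExtreme with~$n$ agents in~$\IR^d$ whose contraction rate is at least~$\beta$.
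The same holds for MidExtremes for every $\beta<\sqrt{6/7}$.
\end{thm}

\subsection{Range-only Algorithms}

A {\em range-only algorithm\/} is an averaging algorithm of the form shown in Algorithm~\ref{alg:range}.
Besides its value, each agent has an auxiliary state from an arbitrary set.
The initial states and the function in line~4 are arbitrary.
In particular, they may depend on the agent's identifier and on $n$, $\dim V$, $\Delta$, and~$\varepsilon$.
The restriction is that the values influence weights and states only through the distances in line~3.
ApproachExtreme, with ties broken by identifiers, is range-only and uses no auxiliary state.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE{}
\STATE $y_i$ is the input, and $s_i$ is an initial state that does not depend on the input
\ENSURE{}
\STATE broadcast $(i,s_i,y_i)$, and let $H$ be the set of agents heard
\STATE $O\gets\big\{(j,\,s_j,\,\norm{y_j-y_i}) : j\in H\big\}$
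\STATE from $O$ alone, compute a new state $s_i$ and weights $w_j\geq0$ with $\sum_{j\in H}w_j=1$
\STATE $y_i\gets\sum_{j\in H}w_jy_j$
\end{algorithmic}
\caption{A general range-only algorithm for agent $i$}
\label{alg:range}
\end{algorithm}

\begin{thm}\label{thm:lower}
For all integers $T\geq1$ and all $\delta\in(0,1)$ there is an~$N$ with the following property.
Let $n\geq N$, $\dim V\geq N$, and $\Delta>0$.
Then every range-only algorithm for~$n$ agents has a non-split execution with
\[
\Delta\big(y(0)\big)\leq\Delta
\qquad\text{and}\qquad
\Delta\big(y(T)\big)\geq(1-\delta)\left(\frac78\right)^{T/2}\Delta\enspace.
\]
\end{thm}

\begin{cor}\label{cor:rounds}
Let $0<\varepsilon<\Delta$.
The least~$T$ such that, for all~$n$ and~$d$, some range-only algorithm solves approximate consensus for~$n$ agents in~$\IR^d$ in~$T$ non-split rounds is
\[
T=\left\lceil\log_{\sqrt{8/7}}\frac{\Delta}{\varepsilon}\right\rceil\enspace.
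\]
It is attained by ApproachExtreme.
\end{cor}
\begin{proof}
If $(7/8)^{T/2}\Delta\leq\varepsilon$, apply Theorem~\ref{thm:upper}.
Otherwise, either $T=0$, which is clearly too small, or Theorem~\ref{thm:lower} with a small~$\delta$ gives $\Delta(y(T))>\varepsilon$.
\end{proof}

The number~$N$ in Theorem~\ref{thm:lower} must grow with~$T$.
To see this, let the initial state of agent~$i$ be the $i$\textsuperscript{th} unit vector of~$\IR^n$.
Run MidExtremes on the states, and apply the same weights to the values.
This algorithm is range-only, and $s_i(t)$ is the vector of coefficients of $y_i(t)$ as a convex combination of the inputs.
By Theorem~\ref{thm:upper},
\[
\norm{y_i(T)-y_j(T)}
\leq\frac{\Delta}{2}\norm{s_i(T)-s_j(T)}_1
\leq\sqrt{\frac n2}\left(\frac67\right)^{T/2}\Delta\enspace.
\]
Hence $N\geq2(1-\delta)^2(49/48)^T$.
In particular, Theorem~\ref{thm:infinite} does not extend to all range-only algorithms.

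\section{Performance Bounds}\label{sec:perf}

We prove the upper bounds first, then the general lower bound, and then construct the infinite executions.
The constructions start out in an infinite-dimensional inner product space.
There, a vector or subspace is called {\em fresh\/} if it is orthogonal to all vectors introduced before it.

\subsection{Upper Bounds}\label{sec:upper}

As in~\cite{FN18}, we express the distance between two midpoints $m=(a+b)/2$ and $m'=(a'+b')/2$ by the six distances between $a,b,a',b'$.
With $\ell=\norm{a-b}$ and $\ell'=\norm{a'-b'}$, Euler's quadrilateral identity reads
\begin{equation}\label{eq:euler}
4\norm{m-m'}^2=\norm{a-a'}^2+\norm{a-b'}^2+\norm{b-a'}^2+\norm{b-b'}^2-\ell^2-\ell'^2\enspace.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let two agents select the pairs $a,b$ and $a',b'$ in round~$t$.
Let~$c$ be a value that both receive, and let $D=\Delta(y(t-1))$.

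For ApproachExtreme, $\norm{a-a'}\leq\norm{a-c}+\norm{c-a'}\leq\ell+\ell'$.
Thus $\ell^2+\ell'^2\geq\frac12\norm{a-a'}^2$, and \eqref{eq:euler} gives $4\norm{m-m'}^2\leq(\frac12+3)D^2$.

For MidExtremes, the parallelogram law gives
$4\norm{m-c}^2=2\norm{a-c}^2+2\norm{b-c}^2-\ell^2\leq3\ell^2$,
and likewise $4\norm{m'-c}^2\leq3\ell'^2$.
Thus $\norm{m-m'}^2\leq\frac34(\ell+\ell')^2\leq\frac32(\ell^2+\ell'^2)$.
Now \eqref{eq:euler} gives $(4+\frac23)\norm{m-m'}^2\leq4D^2$.
\end{proof}

\subsection{Lower Bound for Range-only Algorithms}\label{sec:lower}

The idea is to make all measurements useless.
We fix numbers $\ell_1,\dots,\ell_T$ in advance.
In round~$t$, every relevant agent will see all its other in-neighbors at distance exactly~$\ell_t$.
Under this assumption, the states and weights of the algorithm can be computed without knowing any values.

The proof therefore makes two passes.
Going forward in time, we choose graphs in which agents put little weight on the in-neighbors they share.
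Going backward in time, we construct values that make the assumed measurements true.
The squared diameter may grow only by about $8/7$ in each backward step, whatever the weights are.

\subsubsection{Choosing the Graphs}

An {\em $\eta$-layer\/} consists of a set~$S$ of agents and, for each $i\in S$, a set
\[
H_i=\{i\}\cup B_i\cup\big\{c_{ij}:j\in S\setminus\{i\}\big\}
\]
with nonnegative weights $(w_{iu})_{u\in H_i}$ of sum~$1$, such that:
\begin{itemize}
\item The {\em connector\/} $c_{ij}=c_{ji}$ belongs to $H_i$ and $H_j$ only.
Agent~$i$ and the agents of $B_i\not\ni i$ belong to~$H_i$ only.
\item Each $i\in S$ puts total weight at most~$\eta$ on connectors.
\item Any two self-weights $w_{ii}$ and $w_{jj}$ differ by at most~$\eta$.
\end{itemize}
Restricting an $\eta$-layer to a subset of~$S$ gives an $\eta$-layer; some connectors just become members of the sets~$B_i$.

\begin{lem}\label{lem:graphs}
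For all $N\geq2$ and $\eta>0$ there is an $N'$ with the following property.
Let~$I$ be a set of~$N'$ agents.
Suppose that weights $w_i^H$ on~$H$, nonnegative and of sum~$1$, are given for all $i\in H\subseteq I$.
Then there are a set $S\subseteq I$ of size~$N$ and sets $H_i\subseteq I$ that form an $\eta$-layer with the weights $w_i^{H_i}$.
\end{lem}
\begin{proof}
Put $M=N\lceil1/\eta\rceil$, $L=\lceil M^2/\eta\rceil$, and $N'=M+\binom M2+ML$.
Fix $M$ agents.
Create one shared slot for each pair of them, and $L$ private slots for each of them.
Fill the slots with the remaining agents by a uniformly random bijection.
Let $H_i$ consist of~$i$ and the agents in its $M-1+L$ slots.

Conditioned on the set~$H_i$, the weights of~$i$ are fixed, and each agent of $H_i\setminus\{i\}$ is in a shared slot with probability at most $M/L$.
The expected weight on shared slots, summed over all~$M$ agents, is thus at most $M^2/L\leq\eta$.
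Fix a bijection for which this sum is at most~$\eta$.
By the pigeonhole principle, $N$ of the~$M$ agents have their self-weights in one interval of length~$\eta$.
They form the set~$S$.
\end{proof}

\subsubsection{Undoing One Round}

A bound on the diameter alone does not let us place connectors at prescribed distances.
We use a stronger invariant.
Define
\[
F(x,x';z)=\ip{z}{x+x'}-2\ip{x}{x'}\enspace.
\]
A finite family $(x_u)$ is {\em $(r,\sigma)$-admissible\/} if, after a suitable translation,
\begin{align}
&r/3\leq\norm{x_u}^2\leq r &&\text{for all }u,\tag{A1}\\
&0\leq\ip{x_u}{x_v}\leq\norm{x_u}^2-\sigma r &&\text{for all }u\neq v,\tag{A2}\\
&F(x_u,x_v;x_s)\leq r &&\text{for all pairwise distinct }u,v,s.\tag{A3}
\end{align}
Condition (A2) provides room for the connectors, and (A3) makes the connectors satisfy (A2) in turn.

To {\em lift\/} a family by $h\geq0$ is to translate it by a fresh vector of squared norm~$h$.
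This adds~$h$ to all inner products and squared norms.
It changes neither $\norm{x_u}^2-\ip{x_u}{x_v}$ nor the left side of (A3).

\begin{lem}\label{lem:hull}
Suppose that $0\leq\ip{x_u}{x_v}\leq\norm{x_u}^2\leq r$ for all $u,v$, and that {\rm(A3)} holds.
Then the family has diameter at most $\sqrt{2r}$.
Moreover, $F(x,x';z)\leq r$ for all $x,x',z$ in the convex hull of the family and the origin.
\end{lem}
\begin{proof}
The diameter bound is immediate.
Since~$F$ is affine in each argument, we may assume that each of $x,x',z$ is a member of the family or the origin.
Three distinct members are covered by (A3).
Up to the symmetry in $x,x'$, the other cases are
$F(x,x';0)\leq0$,
$F(0,x';z)=\ip{z}{x'}\leq r$,
$F(x,x;z)\leq0$, and
$F(x,x';x)=\norm x^2-\ip{x}{x'}\leq r$.
\end{proof}

The next lemma is the core of the lower bound.
Its proof first places each agent~$i$ together with~$B_i$, then places the connectors, and finally corrects for the small weight on the connectors.

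\begin{lem}\label{lem:undo}
Let $0<\sigma\leq1$ and $0<\kappa\leq\sigma/100$, and put $\ell=\sqrt{1/2+\kappa}$.
There is an $\eta>0$, depending only on~$\kappa$, with the following property.
For every $\eta$-layer and every $(\frac78-\kappa,\sigma)$-admissible family $(m_i)_{i\in S}$, there is a $(1+4\kappa,\kappa^2/20)$-admissible family $(x_u)$, indexed by $\bigcup_{i\in S}H_i$, such that for all $i\in S$
\begin{equation}\label{eq:goal}
\sum_{u\in H_i}w_{iu}x_u=m_i
\qquad\text{and}\qquad
\norm{x_u-x_i}=\ell\quad\text{for all }u\in H_i\setminus\{i\}\enspace.
\end{equation}
\end{lem}
\begin{proof}
We assume $\eta\leq\kappa^2/100$.
A further condition on~$\eta$ appears in Step~3.

\medskip\noindent{\em Step 1: Clusters.}
Call $C_i=\{i\}\cup B_i$ the cluster of~$i$.
Define weights $w'_u$ on~$C_i$ by moving the weight that~$i$ puts on connectors to~$i$ itself.
The numbers $\alpha_i=\sum_{u\in B_i}w_{iu}$ differ from each other by at most~$2\eta$.

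As a model for the cluster, take unit vectors $p_u$ for $u\in C_i$ with
\[
\ip{p_i}{p_u}=g:=1-\ell^2/2
\qquad\text{and}\qquad
\ip{p_u}{p_v}=1-\kappa^2
\qquad\text{for distinct }u,v\in B_i\enspace.
\]
For instance, $p_i=e$ and $p_u=ge+\sqrt{1-g^2-\kappa^2}\,e'+\kappa e_u$ with orthonormal vectors $e,e',e_u$.
Note that $\norm{p_u-p_i}=\ell$ for $u\in B_i$.
Put $\bar p_i=\sum_{u\in C_i}w'_up_u$.
Then
\[
R_i:=\norm{\bar p_i}^2
=1-\alpha_i(1-\alpha_i)\ell^2-\kappa^2\sum_{\substack{u,v\in B_i\\u\neq v}}w'_uw'_v
\ \geq\ 1-\frac{\ell^2}4-\kappa^2
\ \geq\ \frac78-\kappa\enspace.
\]
This is where the constant $7/8$ comes from.
With $R=\min_iR_i$, we have $R\leq R_i\leq R+3\kappa^2$ and $R_i\leq1$.

Both the hypothesis and the conclusion of the lemma are invariant under translations.
So we translate the~$m_i$ to satisfy (A1)--(A3), and then lift them by $R-(\frac78-\kappa)$.
Writing $M_i=\norm{m_i}^2$, we get
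\begin{equation}\label{eq:targets}
R/3\leq M_i\leq R
\qquad\text{and}\qquad
0\leq\ip{m_i}{m_j}\leq M_i-\sigma/2\quad(i\neq j)\enspace,
\end{equation}
and (A3) holds with $r=R$.
Now place the model of each cluster in its own fresh subspace, and choose a further fresh unit vector~$f_i$ for each cluster.
For $u\in C_i$ define
\[
\lambda_u=\frac{\ip{p_u}{\bar p_i}}{R_i}
\qquad\text{and}\qquad
x_u=\lambda_um_i+(p_u-\lambda_u\bar p_i)+(\lambda_u-1)\sqrt{R_i-M_i}\,f_i\enspace.
\]
All inner products in the model are at least~$g$.
Together with the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:lambda}
0.7\leq\lambda_u\leq R_i^{-1/2}\leq R^{-1/2}\leq1.1\enspace.
\end{equation}
Since $\sum_{u\in C_i}w'_u\lambda_u=1$, we have $\sum_{u\in C_i}w'_ux_u=m_i$.
The three summands of~$x_u$ are orthogonal, and so
\begin{equation}\label{eq:gram}
\ip{x_u}{x_v}=
\begin{cases}
\ip{p_u}{p_v}-(\lambda_u+\lambda_v-1)(R_i-M_i) & \text{if }u,v\in C_i,\\
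\lambda_u\lambda_v\ip{m_i}{m_j} & \text{if }u\in C_i,\ v\in C_j,\ i\neq j.
\end{cases}
\end{equation}
In particular, $\norm{x_u-x_v}=\norm{p_u-p_v}$ within a cluster.

We verify versions of (A1)--(A3) with $r=1$ for the cluster points.
As $0\leq2\lambda_u-1\leq\lambda_u^2\leq1/R_i$,
\begin{equation}\label{eq:norms}
1\geq\norm{x_u}^2\geq\frac{M_i}{R_i}\geq\frac{M_i}{R}-4\kappa^2\geq\frac13-4\kappa^2
\qquad\text{for }u\in C_i\enspace.
\end{equation}
Next we claim that
\begin{equation}\label{eq:acute}
0\leq\ip{x_u}{x_v}\leq\norm{x_u}^2-\kappa^2/4\qquad\text{for }u\neq v\enspace.
\end{equation}
If $u\in C_i$ and $v\notin C_i$, then \eqref{eq:targets}--\eqref{eq:norms} give
$0\leq\ip{x_u}{x_v}\leq(M_i-\sigma/2)/R\leq\norm{x_u}^2+4\kappa^2-\sigma/2$, which suffices.
If $u,v\in C_i$, then $\ip{x_u}{x_v}\geq\frac13-4\kappa^2-\ell^2/2>0$.
In the model, $\ip{p_u-p_v}{p_s}\leq1-\ip{p_u}{p_v}$ for every $s\in C_i$.
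Hence $\lambda_u-\lambda_v\leq(1-\ip{p_u}{p_v})/R_i$, and
\[
\norm{x_u}^2-\ip{x_u}{x_v}
=1-\ip{p_u}{p_v}-(\lambda_u-\lambda_v)(R_i-M_i)
\geq\big(1-\ip{p_u}{p_v}\big)\frac{M_i}{R_i}
\geq\frac{\kappa^2}4\enspace.
\]
This proves \eqref{eq:acute}.

Finally, $F(x_u,x_v;x_s)\leq1$ for pairwise distinct $u,v,s$.
Up to exchanging $u$ and~$v$, there are three cases.
\begin{itemize}
\item If $u$ and $v$ are in the same cluster, then \eqref{eq:acute} gives $F\leq\norm{x_u-x_v}^2\leq\ell^2\leq1$.
\item If $u,s\in C_i$ and $v\in C_j$ with $j\neq i$, then
$F=\ip{x_s}{x_u}+(\lambda_s-2\lambda_u)\lambda_v\ip{m_i}{m_j}\leq1$ by \eqref{eq:lambda}.
\item If $u,v,s$ are in three different clusters $C_i,C_j,C_k$, then
\[
F(x_u,x_v;x_s)=R^{-1}F\big(\sqrt R\lambda_um_i,\sqrt R\lambda_vm_j;\sqrt R\lambda_sm_k\big)\leq1
\]
by \eqref{eq:lambda} and Lemma~\ref{lem:hull}.
\end{itemize}
Let $K$ be the convex hull of the origin and all cluster points.
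By Lemma~\ref{lem:hull}, $F\leq1$ for any three points of~$K$.

\medskip\noindent{\em Step 2: Connectors.}
Consider $c=c_{ij}$, and write $a=x_i$, $a'=x_j$, and $q=\ip{a}{a'}$.
By \eqref{eq:acute}, the triangle $0,a,a'$ is nondegenerate and has no obtuse angle.
Its circumcenter therefore has the form $\beta a+\beta'a'$ with $\beta,\beta'\geq0$.
The inner product of the circumcenter with~$a$ is $\norm a^2/2$, so $\beta\leq1/2$; likewise $\beta'\leq1/2$.
One of the angles at $a$ and~$a'$ lies between $\pi/4$ and $\pi/2$, and the opposite side has length at most~$1$.
By the law of sines, the circumradius is at most $1/\sqrt2$.

Let $z_c$ be a point on the segment from the circumcenter to $(a+a')/2$.
It has the same distance, at most $1/\sqrt2$, from $a$ and~$a'$.
It is a combination of $a$ and~$a'$ with coefficients in $[0,1/2]$, so $z_c\in K$.
With a fresh unit vector~$f_c$, the point
\[
x_c=z_c+\sqrt{\ell^2-\norm{z_c-a}^2}\,f_c
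\]
has distance exactly~$\ell$ from $a$ and~$a'$.
Its squared norm is $\ell^2$ if $z_c$ is the circumcenter, and $\ell^2+q$ if $z_c=(a+a')/2$.
If $q\leq1/2$, we choose $z_c=(a+a')/2$.
Otherwise we choose~$z_c$, by continuity, so that $\norm{x_c}^2=1+\kappa$.
In both cases $1/2\leq\norm{x_c}^2\leq1+\kappa$ and
\begin{equation}\label{eq:conn}
\ip{z_c}{z}\leq\norm{x_c}^2-\kappa\qquad\text{for all }z\in K\enspace.
\end{equation}
In the first case, this holds because $\ip{z_c}{z}=\frac12F(a,a';z)+q\leq\frac12+q$.
In the second, it holds because $\ip{z_c}{z}\leq1$.
In addition, every cluster member~$u$ differs from~$i$ or from~$j$, so \eqref{eq:acute} gives
\begin{equation}\label{eq:conn2}
\ip{x_u}{x_c}\leq\tfrac12\big(\ip{x_u}{a}+\ip{x_u}{a'}\big)\leq\norm{x_u}^2-\kappa^2/8\enspace.
\end{equation}

Put $z_u=x_u$ for cluster members.
Then $\ip{x_u}{x_v}=\ip{z_u}{z_v}$ for any two distinct indices, and all~$z_u$ lie in~$K$.
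Together with \eqref{eq:norms}--\eqref{eq:conn2}, this shows that the whole family, including the connectors, satisfies
\begin{equation}\label{eq:whole}
\tfrac13-4\kappa^2\leq\norm{x_u}^2\leq1+\kappa,\qquad
0\leq\ip{x_u}{x_v}\leq\norm{x_u}^2-\kappa^2/8,\qquad
F(x_u,x_v;x_s)\leq1
\end{equation}
for pairwise distinct indices.

\medskip\noindent{\em Step 3: Correction.}
The distances in \eqref{eq:goal} are now correct, but the averages use~$w'$ instead of~$w$.
We translate each cluster~$C_i$ by a vector~$\tau_i$ of norm at most~$\eta$ from the finite-dimensional span of the family.
For $c=c_{ij}$, write $a=x_i+\tau_i$, $a'=x_j+\tau_j$, and $\mu=(a+a')/2$.
Let $\Pi$ be the orthogonal projection onto $(a-a')^\perp$.
We move the connector to
\[
x_c(\tau)=\mu+\sqrt{\ell^2-\norm{a-a'}^2/4}\ \frac{\Pi(x_c-\mu)}{\norm{\Pi(x_c-\mu)}}\enspace,
\]
which has distance exactly~$\ell$ from $a$ and~$a'$.

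At $\tau=0$ we have $x_c(0)=x_c$, $\norm{a-a'}^2\geq\kappa^2/2$, and $\norm{\Pi(x_c-\mu)}^2=\ell^2-\norm{a-a'}^2/4\geq\kappa$.
All vectors involved are bounded, and the radicand and all denominators are bounded away from zero in terms of~$\kappa$.
Hence, if~$\eta$ is small enough in terms of~$\kappa$ alone, then $x_c(\tau)$ is well defined, continuous in~$\tau$, and within $\kappa^2/100$ of~$x_c$.

After these moves, the average over~$H_i$ with the true weights is $m_i+\tau_i+E_i(\tau)$, where
\[
E_i(\tau)=\sum_{j\neq i}w_{ic_{ij}}\big(x_{c_{ij}}(\tau)-x_i-\tau_i\big)
\qquad\text{and}\qquad
\norm{E_i(\tau)}\leq\eta\ell\leq\eta\enspace.
\]
So $\tau\mapsto(-E_i(\tau))_{i\in S}$ maps a product of closed finite-dimensional balls continuously into itself.
By Brouwer's theorem it has a fixed point, and at this fixed point \eqref{eq:goal} holds.

No point has moved by more than $\kappa^2/100$, so no inner product has changed by more than $\kappa^2/40$.
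Lift the family by~$2\kappa$.
By \eqref{eq:whole}, the squared norms now lie between $\frac13+2\kappa-5\kappa^2\geq(1+4\kappa)/3$ and $1+4\kappa$.
All inner products are positive.
The gap in (A2) is at least $3\kappa^2/40\geq(1+4\kappa)\kappa^2/20$, and the left side of (A3) is at most $1+\kappa^2/10$.
The family is therefore $(1+4\kappa,\kappa^2/20)$-admissible.
\end{proof}

We can now put the two passes together.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\sigma_T=1$ and $N_T=2$.
For $t=T,\dots,1$, choose $\kappa_t\in(0,\sigma_t/100]$ with
\[
\frac{7/8-\kappa_t}{1+4\kappa_t}\geq\frac78(1-\delta)^{2/T}\enspace.
\]
Let $\sigma_{t-1}=\kappa_t^2/20$, take $\eta_t$ from Lemma~\ref{lem:undo}, and let $N_{t-1}$ be the number that Lemma~\ref{lem:graphs} gives for $N_t$ and~$\eta_t$.
Set $N=N_0$; it depends only on $T$ and~$\delta$.
Define
\[
r_0=\frac{\Delta^2}2,\qquad
r_t=\frac{7/8-\kappa_t}{1+4\kappa_t}\,r_{t-1},\qquad
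\ell_t^2=\frac{1/2+\kappa_t}{1+4\kappa_t}\,r_{t-1}\enspace.
\]

{\em Forward pass.}
We define sets $I_t$ of $N_t$ agents, together with {\em nominal\/} states at time~$t$ for their members.
Let $I_0$ be any $N_0$ agents, with their initial states.
For $i\in H\subseteq I_{t-1}$, give agent~$i$ the observation in which it hears~$H$, all agents of~$H$ are in their nominal states at time $t-1$, and all agents of $H\setminus\{i\}$ are at distance~$\ell_t$.
The algorithm returns weights $w_i^H$ and a new state.
Lemma~\ref{lem:graphs} yields a set $I_t\subseteq I_{t-1}$ and an $\eta_t$-layer on it, with sets $H_i(t)\subseteq I_{t-1}$.
The nominal state of $i\in I_t$ at time~$t$ is the state returned for $H=H_i(t)$.

Now let $S_T=I_T$ and $S_{t-1}=\bigcup_{i\in S_t}H_i(t)\subseteq I_{t-1}$.
In round $t\leq T$, each $i\in S_t$ hears $H_i(t)$, and all other agents hear everybody.
These graphs are non-split, because any two agents of~$S_t$ share a connector.
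Later graphs are complete.

{\em Backward pass.}
Assign to the two agents of~$S_T$ orthogonal vectors $x_i(T)$ of squared norm~$r_T$.
This family is $(r_T,\sigma_T)$-admissible.
Suppose that an $(r_t,\sigma_t)$-admissible family $(x_i(t))_{i\in S_t}$ is given.
Apply Lemma~\ref{lem:undo} to the layer of round~$t$ restricted to~$S_t$, with all squared lengths scaled by $r_{t-1}/(1+4\kappa_t)$.
We obtain an $(r_{t-1},\sigma_{t-1})$-admissible family $(x_u(t-1))_{u\in S_{t-1}}$ that satisfies \eqref{eq:goal} with $m_i=x_i(t)$ and $\ell=\ell_t$.

All these vectors lie in the affine hull of the at most~$N$ vectors $x_u(0)$, which we embed isometrically into~$V$.
Give each $u\in S_0$ the input $x_u(0)$, and give every other agent a copy of one of these inputs.
Then $\Delta(y(0))\leq\sqrt{2r_0}=\Delta$ by Lemma~\ref{lem:hull}.

We claim that after round~$t$, each $i\in S_t$ is in its nominal state and has the value $x_i(t)$.
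This holds for $t=0$.
If it holds for $t-1$, then by \eqref{eq:goal} each $i\in S_t$ makes exactly the observation used in the forward pass.
It thus computes its nominal state and the weights of the layer, and by \eqref{eq:goal} it moves to $x_i(t)$.
In particular,
$\Delta(y(T))\geq\sqrt{2r_T}\geq(1-\delta)(7/8)^{T/2}\Delta$.
\end{proof}

\subsection{Infinite Executions of MidExtremes and ApproachExtreme}\label{sec:infinite}

The executions of Section~\ref{sec:lower} use up agents and dimensions in every round.
To prove Theorem~\ref{thm:infinite}, we recycle both.
We run $T$ slow rounds and then spend $o(T)$ rounds on rebuilding the starting situation at a smaller scale.
Rebuilding is cheap if the dimension is polynomial in~$T$.
We achieve this by letting many agents move in the same direction.

Both algorithms are treated together.
Fix $\theta\in(1/7,1/4]$ for ApproachExtreme, or $\theta\in(1/6,1/4]$ for MidExtremes, such that
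\[
\rho:=(1+\theta)^{-1/2}>\beta\enspace.
\]

\subsubsection{Slow Rounds with Few Directions}

A finite family of colored points, possibly with repetitions, is {\em $D$-good\/} if it has diameter at most~$D$ and each color class has diameter at most $\sqrt{1-\theta}\,D$.

Given a $D$-good family~$P$, we define its {\em predecessor\/}~$P'$.
Put $h=\sqrt{\theta/2}\,D$, and take a fresh unit vector~$u_\chi$ for each color~$\chi$.
For each $m\in P$ of color~$\chi$, the family~$P'$ contains the two {\em children\/} $m^\pm=m\pm hu_\chi$, with colors $(\chi,\pm)$.
Write $\hat m=m^+$ for ApproachExtreme and $\hat m=m$ for MidExtremes.
For each unordered pair of distinct members $m,m'$ of~$P$, the family~$P'$ also contains the connector $(\hat m+\hat m')/2$.
Its color is $(\chi,0)$, where~$\chi$ is the color of one of the two members.
Let $A(m)$ consist of $m^+$, $m^-$, and the connectors of all pairs containing~$m$.

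\begin{lem}\label{lem:colors}
The family $P'$ is $(D/\rho)$-good.
An agent at~$m^+$ that receives $A(m)$ selects the pair $m^+,m^-$ and moves to~$m$.
Moreover, $\norm{m^+-m^-}$ exceeds every distance with which the algorithm compares it by at least $c_0D$, where $c_0>0$ depends only on~$\theta$.
\end{lem}
\begin{proof}
The squared distance between two children is at most $D^2+2h^2$ if their parents have different colors, and at most $(1-\theta)D^2+4h^2$ otherwise.
Both bounds equal $(1+\theta)D^2=(D/\rho)^2$.
The connectors lie in the convex hull of the children, so~$P'$ has diameter at most $D/\rho$.

The classes $(\chi,\pm)$ are translates of classes of~$P$.
For two connectors of color $(\chi,0)$, consider twice their difference.
Its component in the span of~$P$ has norm at most $(\sqrt{1-\theta}+1)D$, and its fresh component has squared norm at most $2h^2=\theta D^2$.
Their squared distance is thus at most
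\[
\frac{(\sqrt{1-\theta}+1)^2+\theta}{4}D^2
=\frac{1+\sqrt{1-\theta}}{2}D^2
\leq\Big(1-\frac\theta4\Big)D^2
\leq(1-\theta^2)D^2
=(1-\theta)(D/\rho)^2\enspace.
\]

It remains to compare with $\norm{m^+-m^-}^2=2\theta D^2$.
For ApproachExtreme, the squared distance from~$m^+$ to a connector in $A(m)$ is at most $(1+\theta)D^2/4$.
This is smaller because $\theta>1/7$.
For MidExtremes, the squared distance from~$m^\pm$ to a connector in $A(m)$ is at most $(1/4+\theta/2)D^2$, and that between two connectors in $A(m)$ is at most $D^2/4$.
Both are smaller because $\theta>1/6$.
\end{proof}

\subsubsection{Recycling Agents and Dimensions}

We fix constants $\gamma,\eta\in(0,1/16]$ that are sufficiently small in terms of~$\theta$, and let~$T$ be large.
Let~$d$ be the least power of two with $d\geq5T/\gamma^2$, and put
\[
W=\lceil\sqrt T\,\rceil,\qquad
q=\lceil2\sqrt d/\eta\rceil,\qquad
D_t=\frac{\rho^t}8,\qquad
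s=\frac{2^{-W/2}D_T}{4q}\enspace.
\]

We first plan $T+W$ rounds backward.
Let $e_1,\dots,e_d$ be the standard basis of~$\IR^d$.
The family $Q_W$ of {\em seeds\/} consists of the points $jse_k$ with integers $1\leq\lvert j\rvert\leq q$ and $1\leq k\leq d$.
Let~$J$ be the linear map with $Je_{2k-1}=e_{2k}$ and $Je_{2k}=-e_{2k-1}$.
For $w=W,\dots,1$, let $Q_{w-1}$ consist of the children $m^\pm=m\pm Jm$ of all $m\in Q_w$.
The two children of a point are orthogonal and have norm $\sqrt2\norm m$.
The points of~$Q_0$ have norm at most $D_T/4$ and at most two nonzero coordinates.

Let $P_T$ consist of~$Q_0$ and the origin, all in one color.
It is $D_T$-good.
For $t=T,\dots,1$, let $P_{t-1}$ be the predecessor of~$P_t$, with all fresh vectors orthogonal to~$\IR^d$.
The number of colors at most triples in each step, so fewer than $3^T$ fresh vectors are used.
In the orthonormal basis formed by them and $e_1,\dots,e_d$, every $m\in P_t$ satisfies
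\begin{equation}\label{eq:l1}
\norm m_1\leq D_T+\sqrt{\theta/2}\sum_{t'>t}D_{t'}\leq7D_t\enspace.
\end{equation}

We move the plan into~$\IR^d$ with the standard construction of almost orthogonal vectors.
Replace the fresh vectors by independent uniform elements of $\{\pm d^{-1/2}\}^d$.
By Hoeffding's inequality, two of them have an inner product outside $[-\gamma,\gamma]$ with probability at most $2e^{-\gamma^2d/2}$.
Since $9^Te^{-\gamma^2d/2}<1$, there is a choice with no such pair.
Their inner products with the~$e_k$ also lie in $[-\gamma,\gamma]$.
The replacement extends to a linear map that fixes~$\IR^d$ and changes the squared norm of any vector~$z$ by at most $\gamma\norm z_1^2$.

From now on, $P_t$ denotes the image under this map.
Its points have norm at most $7D_t$, and each point of the plan outside~$P_0$ is still the midpoint of its children.
By \eqref{eq:l1}, if~$\gamma$ is small enough, the comparisons of Lemma~\ref{lem:colors} still hold with margin $c_0D_t/2$ for all $m\in P_t$.

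Let $K=\lvert P_0\rvert$ and $n=K+Kd(2q)^d$.
We call a configuration of~$n$ agents {\em full at scale~$r$} if all values have norm at most $3dr$, and every point of norm at most~$r$ has at least~$K$ agents within distance~$\eta r$.
The grid
\[
\Gamma_r=\frac rq\{\pm1,\dots,\pm q\}^d
\]
comes within $r\sqrt d/q\leq\eta r/2$ of every point of norm at most~$r$.
Distributing the agents over this grid shows that full configurations exist.

\begin{lem}\label{lem:cycle}
If $T$ is large enough, then from every configuration that is full at scale~$r$, the adversary can reach one that is full at scale $\lambda r$ in~$L$ non-split rounds, where
\[
\lambda=\frac{qs}{2d}=\frac{2^{-W/2}\rho^T}{64d}
\qquad\text{and}\qquad
L=T+W+1+\log_2d\enspace.
\]
\end{lem}
\begin{proof}
By scaling, we may assume $r=1$.

\medskip\noindent{\em Choosing the agents.}
The children relation makes the plan a forest of complete binary trees whose leaves are the members of~$P_0$.
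List the leaves as $m_1,\dots,m_K$ so that the leaves below any node are consecutive.
We assign distinct agents to them by error diffusion, as in~\cite{FS76}.
Put $E_0=0$.
For $k=1,\dots,K$, pick an unused agent whose value~$v_k$ is within~$\eta$ of $m_k-E_{k-1}$, and put $E_k=E_{k-1}+v_k-m_k$.
Then $\norm{E_k}\leq\eta$.
Such an agent exists because $\norm{m_k-E_{k-1}}\leq7/8+\eta\leq1$.
By telescoping, for every $m\in P_t$, the average of the $2^t$ values assigned to the leaves below~$m$ is within $2^{1-t}\eta$ of~$m$.

We say that the agent assigned to a leaf {\em carries\/} it, and that the carrier of~$m^+$ also carries~$m$.

\medskip\noindent{\em Phase 1: $T$ slow rounds.}
In round~$t$, the carrier of each $m\in P_t$ hears the carriers of $A(m)$.
Every other agent hears itself and all carriers of~$P_{t-1}$.
This graph is non-split, because any two sets $A(m)$ share a connector.

By induction, after round~$t$ the carrier of $m\in P_t$ holds the average of the values assigned to the leaves below~$m$.
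Indeed, before round~$t$ the carriers of $P_{t-1}$ are within $2^{2-t}\eta\leq32\eta D_t$ of their planned positions.
For small~$\eta$, this cannot overcome the margin $c_0D_t/2$, so the algorithm selects the planned pairs.

In particular, the carriers of~$P_t$ have norm at most $8D_t=\rho^t$ after round~$t$.
In round~$t$, every agent moves to the midpoint of two values, at least one of which belongs to a carrier of~$P_{t-1}$.
The largest norm~$g_t$ of any value thus satisfies $g_t\leq(g_{t-1}+\rho^{t-1})/2$.
As $\rho\geq3/4$, induction gives $g_t\leq2\rho^t+3d\,2^{-t}$.
Hence $g_T\leq3\rho^T$ for large~$T$.

\medskip\noindent{\em Phase 2: Collecting the idle agents.}
Call the carrier of the origin in~$P_T$ the {\em center}.
In all remaining rounds, everybody hears the center and the center hears only itself.
The graphs are then non-split.
An agent for which nothing else is specified hears only itself and the center, and so halves its distance to the center.

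Put $\zeta=4\cdot2^{-W}\rho^T$.
For large~$T$, the center and the carriers of~$Q_0$ are within $2^{1-T}\eta\leq\zeta/4$ of their planned positions.
Moreover, $\zeta/s=128q\,2^{-W/2}$ tends to zero faster than any inverse power of~$T$.

We use the following {\em merge\/} operation.
Let $a,b$ be orthogonal vectors with norms between $s/(2d)$ and $qs$, or with equal norms of at least~$s$.
Then
\[
\norm{a-b}-\max\{\norm a,\norm b\}\geq\frac{s}{12d^2q}>4\zeta
\]
for large~$T$.
Suppose that an agent within~$\zeta$ of~$a$ hears exactly itself, the center, and an agent within~$\zeta$ of~$b$.
Then, under either algorithm, it moves to within~$\zeta$ of $(a+b)/2$.

For $w=1,\dots,W$, in the $w$\textsuperscript{th} round of this phase, the carrier of each $m\in Q_w$ merges with the carrier of~$m^-$.
Afterwards, every seed has its carrier within distance~$\zeta$.
All other agents have moved as follows.
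Those that carry no point of~$Q_0$ have halved their distance to the center~$W$ times, so they have norm at most $3\cdot2^{-W}\rho^T+\zeta/4=\zeta$.
Apart from the center, there are at least $n-K$ of them; we call them {\em recruits}.
The former carriers of~$Q_0$ have halved their distance to the center since their last merge, while the planned norms shrank only by $\sqrt2$ per round.
Hence all values now have norm at most $qs+\zeta$.

\medskip\noindent{\em Phase 3: Refilling the ball.}
For each point $\frac{s}{2d}(j_1,\dots,j_d)$ of $\Gamma_\lambda$, form $K$ teams of $d$ recruits, all teams being disjoint.
This uses $Kd(2q)^d=n-K$ recruits.
In one round, the $k$\textsuperscript{th} member of each team hears itself, the center, and the carrier of the seed $j_kse_k$.
Under either algorithm, it moves to within~$\zeta$ of $j_kse_k/2$.

In $\log_2d$ further rounds, the members of each team merge along a complete binary tree.
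The planned vectors of each merge have disjoint supports and norms between $s/(2d)$ and $qs$.
In the end, one member of each team is within~$\zeta$ of the team's grid point.

For large~$T$ we have $\zeta\leq\eta\lambda/2$.
So every point of norm at most~$\lambda$ has~$K$ agents within distance~$\eta\lambda$.
By convexity, all values still have norm at most $qs+\zeta\leq3d\lambda$.
The configuration is thus full at scale~$\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Start from a configuration that is full at scale~$1$, and apply Lemma~\ref{lem:cycle} forever.
A configuration that is full at scale~$r$ has diameter at least~$r$.
Hence $\Delta(y(kL))\geq\lambda^k$ for all~$k$.
By \eqref{eq:valency}, the contraction rate of this execution is at least $\lambda^{1/L}$.
Since $d=O(T)$ and $W=O(\sqrt T)$, we have $\lambda^{1/L}\to\rho>\beta$ as $T\to\infty$.
A large enough~$T$ therefore proves the theorem.
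\end{proof}

\section{Conclusion}

We determined the worst-case contraction rates of MidExtremes and ApproachExtreme in non-split networks.
Over all numbers of agents and all dimensions, they are $\sqrt{6/7}\approx0.926$ and $\sqrt{7/8}\approx0.935$.
We also showed that ApproachExtreme solves approximate consensus in the least possible number of rounds among deterministic range-only algorithms whose running time is independent of~$n$ and~$d$.
In this setting, identifiers, memory, and the exchange of measurements do not save a single round.

Our lower bound does not cover randomization, negative weights, or updates that reuse vectors from earlier rounds.
It is also open how many agents it really needs for~$T$ rounds.
Exponentially many are necessary, whereas our construction uses at least doubly exponentially many.

\begin{thebibliography}{99}

\bibitem{AMS26}
Z.~B. Aab, D.~Melnyk, and S.~Schmid.
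\newblock New contraction bounds for multidimensional asymptotic consensus in dynamic networks.
\newblock arXiv:2610.11805, 2026.

\bibitem{CBFN15}
B.~Charron-Bost, M.~F\"ugger, and T.~Nowak.
\newblock Approximate consensus in highly dynamic networks: The role of averaging algorithms.
\newblock In {\em Proc.\ ICALP}, 2015. arXiv:1408.0620.

\bibitem{CBFN16}
B.~Charron-Bost, M.~F\"ugger, and T.~Nowak.
\newblock Fast, robust, quantizable approximate consensus.
\newblock In {\em Proc.\ ICALP}, 2016.

\bibitem{CBFN16c}
B.~Charron-Bost, M.~F\"ugger, and T.~Nowak.
\newblock Multidimensional asymptotic consensus in dynamic networks.
\newblock arXiv:1611.02496, 2016.

\bibitem{DLPSW86}
D.~Dolev, N.~A. Lynch, S.~S. Pinter, E.~W. Stark, and W.~E. Weihl.
\newblock Reaching approximate agreement in the presence of faults.
\newblock {\em J.\ ACM}, 33(3), 1986.

\bibitem{FS76}
R.~W. Floyd and L.~Steinberg.
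\newblock An adaptive algorithm for spatial greyscale.
\newblock {\em Proc.\ Society for Information Display}, 17(2), 1976.

\bibitem{FN18}
M.~F\"ugger and T.~Nowak.
\newblock Fast multidimensional asymptotic and approximate consensus.
\newblock In {\em Proc.\ DISC}, 2018. arXiv:1805.04923.

\bibitem{FNS18}
M.~F\"ugger, T.~Nowak, and M.~Schwarz.
\newblock Tight bounds for asymptotic and approximate consensus.
\newblock In {\em Proc.\ PODC}, 2018. arXiv:1705.02898.

\bibitem{HK02}
R.~Hegselmann and U.~Krause.
\newblock Opinion dynamics and bounded confidence: Models, analysis and simulation.
\newblock {\em J.\ Artificial Societies and Social Simulation}, 5(3), 2002.

\bibitem{Mel26}
D.~Melnyk.
\newblock Faster convergence of multidimensional approximate agreement via smallest enclosing balls.
\newblock arXiv:2609.01490, 2026.

\bibitem{MHVG15}
H.~Mendes, M.~Herlihy, N.~Vaidya, and V.~K. Garg.
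\newblock Multidimensional agreement in Byzantine systems.
\newblock {\em Distributed Computing}, 28(6), 2015.

\end{thebibliography}

\end{document}
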